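# Short convergence proofs for the Picard splitting and Picard CG methods for the absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the convergence theorems of Lv and Ma for the equation $Ax-|x|=b$ with $\|A^{-1}\|_2<1$, allowing any positive number of inner steps in each outer step. For splitting methods with inner step $y\mapsto Ry+Tc$, an estimate for one such step proves convergence when $\|R\|_2+\|T\|_2<1$. This condition is weaker than theirs and treats single-step and two-step methods together. For the Picard CG method with real symmetric positive definite $A$, one energy inequality proves linear convergence and closes a gap in the original proof.

**Keywords:** Absolute value equation, Picard iteration, matrix splitting, conjugate gradient method, global convergence.

**2010 MSC:** 65H10, 65F10, 47H10.

## 1. Introduction

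This note concerns the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.1}$$

where $A$ is a square matrix and $|x|$ is taken componentwise; see [7] for a survey. We write $\|\cdot\|$ for the 2-norm and $\eta=\|A^{-1}\|$. Mangasarian and Meyer [10] showed that (1.1) is uniquely solvable when $\eta<1$. Rohn et al. [14] studied the Picard iteration

$$Ax^{k+1}=|x^k|+b. \tag{1.2}$$

Following Bai and Yang [2], Salkuyeh [15] replaced the exact solution of (1.2) by $l_k$ inner HSS steps. Lv and Ma [9] used other inner solvers and stated two main results. Both concern $\eta<1$, any initial vector, and inner step counts $l_k\ge1$.

**(A)** If the inner solver is a single-step or two-step splitting method whose iteration matrix satisfies $\|R\|<\frac{1-\eta}{1+\eta}$, then $x^k$ converges to the solution [9, Theorems 3.3, 3.6, 3.8–3.10].

**(B)** If $A$ is real symmetric positive definite and the inner solver is the conjugate gradient (CG) method, then $x^k$ converges to the solution [9, Theorem 4.3].

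We prove both statements in full. The only results used without proof are Banach's fixed point theorem and the orthogonality of CG residuals.

The proofs of (A) in [9], like the related proof in [11], unroll the inner loop and sum a matrix geometric series. The SSOR and SAOR methods then receive separate matrix calculations. We show instead that one inner step maps a ball around the solution into a smaller ball. This removes all those calculations and needs a weaker hypothesis. For $l_k=1$ the estimate is the usual one for splitting methods (compare [16]). Arguments with nested invariant sets are standard for asynchronous iterations [4], and two-stage methods for weakly nonlinear systems are treated in [1].

The proof of (B) in [9] uses the Chebyshev bound for CG and ends with an inequality that does not follow from the hypotheses (Remark 4.4). We know of no earlier complete proof. Ours uses the potential of Noor et al. [13], whose strong convexity is proved in [8]. The passage from energy decrease to a linear rate follows Heid, Praetorius and Wihler [5]. For inexact inner solvers, Miraçi, Praetorius and Streitberger [12] enforce such a decrease by a stopping rule. Here no rule is needed, because CG orthogonality supplies the decrease after any positive number of steps. A similar use of CG is familiar from truncated Newton methods [3].

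Section 2 recalls the inner solvers. Sections 3 and 4 prove (A) and (B), respectively. Section 5 compares the estimates on a test matrix from [9], and Section 6 concludes.

## 2. Splitting steps and conjugate gradient steps

The data may be real or complex, except where CG is used, when they are real. All iterations are in exact arithmetic. The componentwise triangle inequality gives

$$\big\||x|-|y|\big\|\le\|x-y\|. \tag{2.1}$$

**Lemma 2.1** (cf. [10]). *If $\eta<1$, then (1.1) has a unique solution $x^*$.*

*Proof.* By (2.1), the map $x\mapsto A^{-1}(|x|+b)$ is a contraction. Its fixed points are the solutions of (1.1). □

### 2.1. Splitting steps

A splitting $A=M-N$ with $M$ nonsingular defines the step $My'=Ny+c$ for the system $Ay=c$. A two-step method performs two such steps in succession, using $A=M_1-N_1=M_2-N_2$. In both cases the full step has the form $y\mapsto Ry+Tc$, where

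$$R=M^{-1}N,\qquad T=M^{-1},$$

or, respectively,

$$R=M_2^{-1}N_2M_1^{-1}N_1,\qquad T=M_2^{-1}(M_1+N_2)M_1^{-1}.$$

When $c=Ay$, every splitting step leaves $y$ unchanged. Hence $Ry+TAy=y$ for all $y$, that is,

$$R+TA=I. \tag{2.2}$$

We need nothing else about $R$ and $T$.

### 2.2. Conjugate gradient steps

Let $A$ be real symmetric positive definite.

**Algorithm 2.2** (CG for $Ay=c$). Given $y_0$, put $s_0=p_0=c-Ay_0$. For $j=0,1,\dots$, compute

$$\alpha_j=\frac{\|s_j\|^2}{p_j^{\top}Ap_j},\quad y_{j+1}=y_j+\alpha_jp_j,\quad s_{j+1}=s_j-\alpha_jAp_j,\quad p_{j+1}=s_{j+1}+\frac{\|s_{j+1}\|^2}{\|s_j\|^2}p_j.$$

If some $s_j$ is zero, all later iterates are taken equal to $y_j$, and all later residuals are zero.

The residuals $s_0,s_1,\dots$ are mutually orthogonal [6, Theorem 5:1]. Fix $l\ge1$ and put $d=y_l-y_0$. By the recurrences, $d$ is a linear combination of $s_0,\dots,s_{l-1}$. Thus $s_l=s_0-Ad$ is orthogonal to both $d$ and $s_0$, which gives

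$$s_0^{\top}d=d^{\top}Ad,\qquad \|s_0\|^2=s_0^{\top}Ad. \tag{2.3}$$

## 3. Convergence of the Picard splitting method

With $R$ and $T$ as in Section 2.1, Algorithms 3.1 and 3.5 of [9] have the following common form.

**Algorithm 3.1** (Picard splitting). Choose $x^0$ and positive integers $l_0,l_1,\dots$. For each $k$, put $x^{(k,0)}=x^k$, compute

$$x^{(k,l+1)}=Rx^{(k,l)}+T(|x^k|+b),\qquad l=0,\dots,l_k-1, \tag{3.1}$$

and set $x^{k+1}=x^{(k,l_k)}$.

**Theorem 3.2.** *Let $\eta<1$, and let $R$ and $T$ satisfy (2.2). Suppose that*

$$q:=\|R\|+\|T\|<1,$$

*which holds in particular if $\|R\|<\frac{1-\eta}{1+\eta}$. Then (1.1) has a unique solution $x^*$, and for every $x^0$ and all $l_k\ge1$, Algorithm 3.1 satisfies*

$$\|x^k-x^*\|\le q^k\|x^0-x^*\|.$$

*Proof.* Lemma 2.1 gives $x^*$, and (2.2) gives $x^*=Rx^*+T(|x^*|+b)$. Subtract this from (3.1) and use (2.1). With $\delta=\|x^k-x^*\|$, we obtain

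$$\|x^{(k,l+1)}-x^*\|\le\|R\|\,\|x^{(k,l)}-x^*\|+\|T\|\,\delta.$$

So an inner step maps the closed ball of radius $\delta$ about $x^*$ into the concentric ball of radius $q\delta\le\delta$. The inner loop starts in the first ball and makes at least one step. Hence $\|x^{k+1}-x^*\|\le q\delta$.

Finally, $T=(I-R)A^{-1}$ gives $q\le\|R\|+(1+\|R\|)\eta$, which is less than $1$ when $\|R\|<\frac{1-\eta}{1+\eta}$. □

**Remark 3.3.** Theorem 3.2 contains every case of (A). The single-step case is [9, Theorem 3.3]. The SSOR, SAOR and HSS cases [9, Theorems 3.8–3.10] are particular two-step methods, with $R$ the matrix of the full step.

The general two-step result [9, Theorem 3.6] is stated with $\|K\|$ in place of $\eta$, where $K=(I-R)^{-1}T$. By (2.2), $KA=I$. Thus $K=A^{-1}$ and that theorem follows too. Its assumptions that a solution exists and that each of the two splittings converges are unnecessary.

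## 4. Convergence of the Picard CG method

Let $A$ be real symmetric positive definite with $\eta<1$, and let $b\in\mathbb R^n$. The smallest eigenvalue of $A$ is $1/\eta$, so

$$h^{\top}Ah-\|h\|^2\ge\mu\|h\|^2\quad(h\in\mathbb R^n),\qquad \mu:=1/\eta-1>0. \tag{4.1}$$

**Algorithm 4.1** (Picard CG [9]). Choose $x^0\in\mathbb R^n$ and positive integers $l_0,l_1,\dots$. Obtain $x^{k+1}$ by applying $l_k$ steps of Algorithm 2.2 to $Ay=|x^k|+b$, starting from $y_0=x^k$.

Define the residual and the potential by

$$r(x)=b+|x|-Ax,\qquad f(x)=x^{\top}Ax-x^{\top}|x|-2b^{\top}x.$$

**Lemma 4.2.** *For all $x,h\in\mathbb R^n$,*

$$\big|f(x+h)-f(x)+2r(x)^{\top}h-h^{\top}Ah\big|\le\|h\|^2. \tag{4.2}$$

*Proof.* Since $A$ is symmetric, the expression inside the absolute value equals

$$-\Big((x+h)^{\top}|x+h|-x^{\top}|x|-2|x|^{\top}h\Big)=-\sum_{i=1}^n 2\int_0^{h_i}\big(|x_i+t|-|x_i|\big)\,dt.$$

Each integrand has modulus at most $|t|$, so the $i$th term has modulus at most $h_i^2$. □

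**Theorem 4.3.** *Let $A$ be real symmetric positive definite with $\eta<1$, and let $b\in\mathbb R^n$. Then (1.1) has a unique solution $x^*$, and for every $x^0\in\mathbb R^n$ and all $l_k\ge1$, Algorithm 4.1 converges to it. More precisely,*

$$\|x^k-x^*\|\le\frac{\|r(x^0)\|}{\mu}\Big(1-\frac{\mu^2}{\|A\|^2}\Big)^{k/2}.$$

*Proof.* Lemma 2.1 gives $x^*$. Write

$$E_k=f(x^k)-f(x^*),\qquad r=r(x^k),\qquad e=x^k-x^*,\qquad d=x^{k+1}-x^k.$$

Apply (4.2) with $(x,h)=(x^*,e)$ and with $(x,h)=(x^k,-e)$. Since $r(x^*)=0$, (4.1) gives

$$\mu\|e\|^2\le E_k\le2\|r\|\,\|e\|-\mu\|e\|^2\le\|r\|^2/\mu. \tag{4.3}$$

The inner iteration starts with residual $s_0=r$. Therefore (2.3) gives $r^{\top}d=d^{\top}Ad$ and $\|r\|\le\|A\|\,\|d\|$. Applying (4.2) with $(x,h)=(x^k,d)$, and then (4.1) and (4.3), we find

$$E_k-E_{k+1}\ge d^{\top}Ad-\|d\|^2\ge\mu\|d\|^2\ge\frac{\mu\|r\|^2}{\|A\|^2}\ge\frac{\mu^2}{\|A\|^2}E_k.$$

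As $0<\mu<\|A\|$, it follows that $E_k\le(1-\mu^2/\|A\|^2)^kE_0$. The bound now follows from (4.3) at the indices $k$ and $0$. □

**Remark 4.4.** Let $\lambda_1$ and $\lambda_n$ be the smallest and largest eigenvalues of $A$, and put $\sigma=(\sqrt{\lambda_n}-\sqrt{\lambda_1})/(\sqrt{\lambda_n}+\sqrt{\lambda_1})$. The proof of [9, Theorem 4.3] arrives at the error factor

$$\gamma=\frac{2\sigma}{1+\sigma^2}(1+\eta)+\eta=\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}(1+\eta)+\eta$$

and infers $\gamma<1$ from $\eta<1$. This inference fails: $A=\operatorname{diag}(2,6)$ has $\eta=1/2$ and $\gamma=5/4$. Theorem 4.3 shows that statement (B) is nevertheless true.

**Remark 4.5.** The integers $l_k$ in Theorems 3.2 and 4.3 are arbitrary. The theorems therefore cover any inner stopping rule that makes at least one step and finitely many steps in each outer iteration. Since $r$ is continuous, any positive outer residual tolerance is then met after finitely many outer iterations.

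## 5. An example

**Example 5.1.** Take the matrix $A=\operatorname{tridiag}(-1,4,-1)$ of [9, Example 5.3], of order $n\ge5$. Put $c=\cos\frac{\pi}{n+1}$, so that $\sqrt3/2\le c<1$. The extreme eigenvalues of $A$ are $4\pm2c$, and $\eta=1/(4-2c)<1/2$. Moreover,

$$\frac{1-\eta}{1+\eta}=\frac{3-2c}{5-2c}<0.39<\frac c2. \tag{5.1}$$

For the Jacobi splitting $M=4I$, we have $\|R\|=c/2$ and $\|T\|=1/4$. By (5.1), the hypothesis of (A) fails. Theorem 3.2 still applies, with $q<3/4$.

For the Picard CG method, $\gamma=\frac c2(1+\eta)+\eta$, which exceeds $1$ by (5.1). The estimate in [9] thus gives no convergence. In Theorem 4.3 we have $\mu>1$ and $\|A\|<6$, so

$$\|x^k-x^*\|\le(35/36)^{k/2}\,\|r(x^0)\|$$

for every $n\ge5$ and all $l_k\ge1$.

## 6. Conclusion

For $\|A^{-1}\|<1$, the splitting theorems of [9] follow from one estimate for a single inner step, under the weaker condition $\|R\|+\|T\|<1$. When $A$ is also real symmetric positive definite, the Picard CG theorem follows from inequality (4.2) and the two identities (2.3). Both proofs give a linear rate that holds for all positive inner step counts.
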